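# Lasso Guarantees for Nonlinear Time Series Regression with Arbitrarily Long Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Volterra filters and related models regress a response on $p$ nonlinear features, each of which reads a few past values of one input sequence. With long lags, all $n$ rows of the design can depend on one another. Existing restricted eigenvalue guarantees then need a sample size that is quadratic in the sparsity $s$ or larger than the memory of the model. We show that neither is necessary. For iid inputs and any dictionary of bounded features that read at most $k$ inputs each, $n\gtrsim s\log n\log p$ consecutive samples suffice, whatever the lags. The constant depends only on $k$ and on the smallest eigenvalue of the population Gram matrix. Over this class of dictionaries the order is optimal, even for independent rows. In particular, Volterra designs of every fixed order have the restricted isometry property at a sample size nearly linear in $s$, where the bound of Kekatos and Giannakis for order two is quadratic. We extend the guarantee to $\beta$-mixing inputs and derive non-asymptotic error bounds for the lasso.

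## 1 Introduction

With independent observations and a well-conditioned dictionary of bounded features, the lasso estimates an $s$-sparse parameter from a number of samples that is linear in $s$, up to logarithmic factors. In time series regression the features are computed from overlapping windows of a single sequence. Whether the same sample size suffices is much less clear.

The standard nonlinear model of this kind is the Volterra filter, which is used for communication channels, loudspeakers and neural responses. A filter of order $k$ and memory $d$ has the form
$$
Y_t=\theta_0+\sum_{r=1}^k\ \sum_{1\le a_1\le\dots\le a_r\le d}\theta_{a_1,\dots,a_r}Z_{t-a_1}\cdots Z_{t-a_r}+W_t .
$$
It has on the order of $d^k$ coefficients, of which few are expected to be nonzero. Additive distributed lag models and regressions on skip-grams have the same structure: each feature reads few inputs, but those inputs may be far apart.

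Two general methods are available for such designs. One controls the empirical Gram matrix entry by entry, which requires $n\gtrsim s^2\log p$. The other divides the rows into nearly independent blocks. Those blocks must be longer than $d$, so this method gives nothing when $n<d$.

For second order filters with iid uniform inputs, Kekatos and Giannakis [11] proved the restricted isometry property from order $s^2\log d$ consecutive samples. For polynomial regression with independent rows they obtained a bound nearly linear in $s$. To our knowledge, it has remained open whether consecutive samples really cost an extra factor of $s$. This paper shows that they do not, for any fixed order and any bounded nonlinearities.

### 1.1 Overview of the Paper

Our main result, Theorem 2, compares the empirical and population Gram matrices uniformly over all coefficient vectors. The lags do not appear in the bound. For dependent inputs we pay for the mixing time of the input, which can be far shorter than that of the rows.

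The proof has three parts. Blocking the inputs reduces the problem to the iid case. A random coloring of the time axis then makes each component of a feature additive in the inputs of any one color, so the colors can be integrated out one after another. Each integration is controlled by a uniform inequality for Gaussian chaos (Lemma 1).

Section 4 gives three examples, and Section 5 discusses sharpness. The proofs of the results in Section 3 are in the appendices.

### 1.2 Recent Work on Lagged Designs

Linear filters with iid inputs give Toeplitz or partial circulant designs. The sufficient sample size for restricted isometry was reduced from $s^2\log p$ [8] to $(s\log p)^{3/2}$ [15], and then to $s\log^2s\log^2p$ by Krahmer, Mendelson and Rauhut [12]. Mendelson, Rauhut and Ward [14] improved the recovery bounds for randomly chosen rows. These results concern designs that are linear in the inputs. We follow [12] in reducing to the supremum of a decoupled chaos.

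For dependent data, Basu and Michailidis [1] treated stable Gaussian processes. Kazemipour et al. [10] treated long linear autoregressions with order $s\sqrt{p\log p}$ samples. Wong, Li and Tewari [19] used the independent blocks of Yu [20] to verify the restricted eigenvalue and deviation conditions for $\beta$-mixing subgaussian rows, with no parametric model. We use the same blocking device, applied to the inputs and with $2k+1$ classes of blocks in place of two.

For independent bounded rows, the bound of Rudelson and Vershynin [16] was improved by Haviv and Regev [9], among others. Burstein, Iosevich and Krause [4] recently used an entropy potential to reach order $s\log(2s)\log(2ep/s)$ for flat orthogonal transforms. This matches the lower bound of Błasiok et al. [3]. Our Lemma 6 also uses an entropy potential, for operator norms. Its telescoping argument, and the use of chaining sums of squares, are in the tradition of Talagrand's ellipsoid theorem [17] and of [7].

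## 2 Preliminaries

**Lagged Dictionaries and the Lasso.** Let $(Z_t)_{t\in\mathbb Z}$ take values in a Polish space. Feature $i\in[p]$ is specified by a finite set of offsets $A_i\subset\mathbb Z$ and a measurable function $f_i$:
$$
X_{t,i}=f_i\big((Z_{t+a})_{a\in A_i}\big).
$$
Lags correspond to negative offsets. Write $X_t=(X_{t,i})_{i\le p}$ and
$$
\Gamma=\mathbb E X_tX_t^\top,\qquad \hat\Gamma=\frac1n\sum_{t=1}^nX_tX_t^\top .
$$
Given responses $Y_1,\dots,Y_n$, the lasso is
$$
\hat\theta\in\arg\min_\theta\ \frac1n\sum_{t=1}^n(Y_t-\theta^\top X_t)^2+\lambda\|\theta\|_1 .
$$

**Notation.** The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of a linear map. The Frobenius norm is $\|\cdot\|_F$, and $B_1^p$ is the unit $\ell_1$ ball. For $I\subset[p]$, the vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. Put
$$
\sigma^2(v)=v^\top\Gamma v,\qquad \bar\sigma^2(v)=\max_{I\subset[p]}\sigma^2(v_I)\le\lambda_{\max}(\Gamma)\|v\|^2,\qquad \omega(\delta)=\frac{\log^2(e/\delta)}{\delta}.
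$$
Constants written $C$ or hidden in $\lesssim$ are absolute. Those written $C_k$ or hidden in $\lesssim_k$ depend only on $k$.

**The $\beta$-Mixing Condition.** For a stationary process, $\beta(b)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge b}$ and the product of their laws. We use it only through the following fact.

**Fact 1** ([20, Corollary 2.7]). Take $r$ intervals of time, any two at distance at least $b$. The joint law of the corresponding segments of $Z$ is within $(r-1)\beta(b)$, in total variation, of the product of their laws.

## 3 Main Results

Error bounds for the lasso follow from a lower bound on $\hat\Gamma$ and a bound on the correlation between features and noise [2, 13]. The first is the difficult one here. We use the following form, taken from [13].

**Definition 1 (Lower Restricted Eigenvalue).** The matrix $\hat\Gamma$ satisfies $\mathrm{RE}(\alpha,\tau)$ if $v^\top\hat\Gamma v\ge\alpha\|v\|^2-\tau\|v\|_1^2$ for all $v\in\mathbb R^p$.

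### 3.1 Assumptions

**Assumption 1 (Stationarity).** The process $(Z_t)$ is strictly stationary.

**Assumption 2 (Bounded Features of Order $k$).** For every $i$, $|A_i|\le k$ and $|f_i|\le1$.

Nothing is assumed about the positions or diameters of the sets $A_i$. The next assumption is needed only for the deviation bound and the lasso.

**Assumption 3 (Sparse Model).** We have $Y_t=\theta_*^\top X_t+W_t$, where $\theta_*$ has at most $s$ nonzero entries. For some filtration $(\mathcal F_t)$, the vector $X_t$ is $\mathcal F_{t-1}$-measurable, $W_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{xW_t}\mid\mathcal F_{t-1}]\le e^{\nu^2x^2/2}$ for all real $x$, with $\nu>0$.

Our concentration tool is the following lemma.

**Lemma 1 (Gaussian Chaos over an $\ell_1$ Ball).** Let $M_1,\dots,M_p$ be linear maps from a Euclidean space to a real Hilbert space, each of norm at most $1$ and rank at most $m$. Put $M_v=\sum_iv_iM_i$. Let $\mathcal V\subset B_1^p$ satisfy $\sup_{v\in\mathcal V}\|M_v\|_F\le R$, and let $g,g'$ be independent standard Gaussian vectors. For $\rho\in(0,1]$ and $q\ge\log(3p)$,
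$$
\Big\|\sup_{v\in\mathcal V}|\langle M_vg,M_vg'\rangle|\Big\|_{L^q}\le\rho R^2+C\,\omega(\rho)\,q\log(3m).
$$

**Remark.** Bounds of this type go back to [12]. Estimating the chaining functional of [12] by an entropy integral loses further logarithms. Avoiding that loss is what makes Theorem 2 sharp.

### 3.2 High Probability Guarantees for the Gram Matrix and the Noise

For an integer $b\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1)$, define
$$
\tau(\delta)=C_k\,\omega(\delta)\,\frac{b\,\log(3n)\log(3pb/\eta)}{n}.
$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold. With probability at least $1-\eta-C_k\,np\,\beta(b)$,
$$
|v^\top(\hat\Gamma-\Gamma)v|\le\delta\,\bar\sigma^2(v)+\tau(\delta)\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p .
$$
If $(Z_t)$ is a Markov chain, $\bar\sigma^2(v)$ can be replaced by $\sigma^2(v)$. In particular, for iid inputs the bound holds with $\sigma^2(v)$, with $b=1$, and with probability at least $1-\eta$.

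**Remark.** The functions $f_i$ may ignore part of the state, so the Markov case includes hidden Markov models whose underlying chain is $\beta$-mixing. Under geometric mixing one takes $b$ of order $\log(np/\eta)$.

Let $\alpha=\lambda_{\min}(\Gamma)$ and suppose $\alpha>0$. Put $\kappa=1$ if $(Z_t)$ is Markov, and $\kappa=\lambda_{\max}(\Gamma)/\alpha$ otherwise. Taking $\delta=1/(2\kappa)$ in Theorem 2 gives the next statement.

**Proposition 3 (RE).** Under Assumptions 1 and 2, $\hat\Gamma$ satisfies $\mathrm{RE}\big(\alpha/2,\ \tau(1/(2\kappa))\big)$ with probability at least $1-\eta-C_knp\beta(b)$.

The deviation bound is standard.

**Proposition 4 (Deviation Bound).** Under Assumptions 2 and 3, with probability at least $1-\eta$,
$$
\Big\|\frac1n\sum_{t=1}^nW_tX_t\Big\|_\infty\le\nu\sqrt{\frac{2\log(2p/\eta)}n}.
$$

### 3.3 Estimation and Prediction Errors

**Corollary 5 (Lasso Guarantee with Arbitrary Lags).** Suppose Assumptions 1–3 hold and
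$$
n\ge C_k\,\frac{\kappa\log^2(e\kappa)}{\alpha}\;b\,s\,\log(3n)\log(3pb/\eta).
$$
Take $\lambda=4\nu\sqrt{2\log(2p/\eta)/n}$. With probability at least $1-2\eta-C_knp\beta(b)$,
$$
\|\hat\theta-\theta_*\|\le\frac{6\lambda\sqrt s}{\alpha},\qquad (\hat\theta-\theta_*)^\top\hat\Gamma(\hat\theta-\theta_*)\le\frac{9\lambda^2s}{\alpha}.
$$

## 4 Examples

**Example 1 (Volterra Filters).** Let the $Z_t$ be iid uniform on $[-1,1]$. Take as features the products of normalized Legendre polynomials in $Z_{t-1},\dots,Z_{t-d}$ of total degree at most $k$. They are orthonormal and bounded by $3^{k/2}$, and there are at most $(d+1)^k$ of them. A monomial of degree at most $k$ is a combination of at most $2^k$ such features, so a sparse filter remains sparse in this basis.

Apply Theorem 2 to the features divided by $3^{k/2}$, and use $\|v\|_1^2\le s\|v\|^2$ for $s$-sparse $v$. If
$$
n\ge C_k\,\delta^{-2}\log^2(e/\delta)\;s\,\log(3n)\log(3d/\eta),
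$$
then with probability at least $1-\eta$ the orthonormal features satisfy
$$
(1-\delta)\|v\|^2\le v^\top\hat\Gamma v\le(1+\delta)\|v\|^2\qquad\text{for all $s$-sparse }v.
$$
For $k=2$ this replaces the $s^2\log d$ of [11] by $s\log n\log d$. The same bound holds for iid uniform signs and multilinear monomials.

**Example 2 (Lag Interactions of a Hidden Markov Input).** Let $(S_t)$ be a stationary Markov chain with $\beta(b)\le e^{-cb}$. We observe $U_t=h(S_t)e_t$, where $h$ takes values $\pm1$ and the $e_t$ are iid signs with mean $\mu\in(-1,1)$, independent of $S$. The features are $\prod_{a\in A}U_{t-a}$ for all $A\subset[d]$ with $|A|=k$.

The chain $Z_t=(S_t,e_t)$ has the same mixing coefficients as $S$. Condition on $S$ and expand $v^\top X_t$ in the centered variables $e_t-\mu$. The part of degree $k$ is orthogonal to the rest and has second moment $(1-\mu^2)^k\|v\|^2$. Hence $\alpha\ge(1-\mu^2)^k$. Under Assumption 3, Corollary 5 applies once
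$$
n\ge C(k,c,\mu)\,s\log(3n)\log^2(3nd/\eta).
$$

**Example 3 (Additive Distributed Lags).** Let $(Z_t)$ be any stationary process with $\beta(b)\le e^{-cb}$. The features are $h_j(Z_{t-a})$ for $j\le r$ and $a\in[d]$, where the $h_j$ are centered and bounded by $1$. Suppose the spectral density matrix of $(h_j(Z_t))_{j\le r}$ has eigenvalues in $[a_0/2\pi,\ a_1/2\pi]$, with $a_0>0$. Then the eigenvalues of $\Gamma$ lie in $[a_0,a_1]$. Under Assumption 3, Corollary 5 applies once
$$
n\ge C(c,a_0,a_1)\,s\log(3n)\log^2(3nrd/\eta).
$$

## 5 Sharpness of the Bounds

**Both logarithms are needed.** Let the $Z_t$ be iid uniform on $\{0,1\}^r$, and take all $p=2^r$ Walsh characters of $Z_t$ as features. Then $k=1$ and $\Gamma=I$. Let $s$ be a power of two with $(\log p)^C\le s\le\sqrt p$.

Błasiok et al. [3] show that, for a small constant $c>0$, keeping each row of the Walsh matrix independently with probability $cs\log s\log(p/s)/p$ leaves a nonzero $s$-sparse vector in the kernel with probability $1-o(1)$. Take $n$ to be half the expected number of kept rows. Our rows can be coupled to form a subset of theirs with probability $1-o(1)$. On these events $\mathrm{RE}(1/2,\tau)$ forces
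$$
\tau\ge\frac1{2s}\gtrsim\frac{\log n\log p}{n}.
$$
This matches Theorem 2.

**The order $k$ must enter.** Attach iid uniform marks to these inputs, and evaluate the characters at the input with the smallest mark among the last $k$. Again $\Gamma=I$. The selected input changes with probability $2/(k+1)$ at each step. A design with fewer than $s$ distinct rows has an $s$-sparse kernel vector, so $n\gtrsim ks$ is necessary for $s\ge2$.

**What remains open.** Our constant $C_k$ grows faster than exponentially, and we do not determine the correct dependence on $k$. For the particular dictionary of Example 1, with $s\le\sqrt p$, a factor $\log n$ separates our bound from the order $s\log(p/s)$ that every restricted isometry requires. We do not claim that the additional logarithm under geometric mixing is necessary.

## Appendix A: Proof of the Chaos Inequality

Put $\varepsilon_j=2^{-j}$ for $j\ge0$. We first approximate $M_v$ at all scales, with one budget for the total description length.

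**Lemma 6.** Let the $M_i$ be as in Lemma 1. There is a countable rooted tree whose nodes at level $j\ge0$, the root being at level $-1$, carry a point $v_j\in B_1^p$ and a cost $c_j\ge0$ with
$$
\sum_{\text{nodes at level }j}e^{-c_j}\le4^{-(j+1)}. \tag{1}
$$
For every $v\in B_1^p$ there is a branch along which
$$
\|M_v-M_{v_j}\|\le\varepsilon_j\ \text{ for all }j,\qquad \sum_{j\ge0}\varepsilon_j^2c_j\lesssim\log(3m)\log(3p). \tag{2}
$$

*Proof.* Represent points of $B_1^p$ by probability vectors $\pi$ on the $2p$ signed basis vectors. Write $M_\pi$ for the corresponding operator, and measure distances by $\|M_\pi-M_{\pi'}\|$.

*Step 1: a local packing bound.* Let $\hat\pi$ be the empirical distribution of $r$ independent draws from $\pi$, as in Maurey's method. The Schatten class of exponent $a\ge2$ has type 2 constant $O(\sqrt a)$ [18]. For $a=2+\log m$, every $M_i$ has Schatten norm at most $e$. Symmetrization therefore gives
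$$
\mathbb E\|M_{\hat\pi}-M_\pi\|\le\sqrt{\Lambda/r},\qquad \Lambda=C\log(3m).
$$
With $r_j=\lceil64\Lambda/\varepsilon_j^2\rceil$ draws, the event $E_\pi=\{\|M_{\hat\pi}-M_\pi\|\le\varepsilon_j/4\}$ has probability at least $1/2$.

Fix a probability vector $\pi^0$ and suppose $r_j\mathrm{KL}(\pi\|\pi^0)\le a$. Let $x$ be the probability of $E_\pi$ when the draws come from $\pi^0$. Data processing gives $a\ge\frac12\log(1/x)-\log2$, so $x\ge e^{-2a}/4$. Points more than $\varepsilon_j/2$ apart have disjoint events. By taking a maximal separated set, we see that every subset of $\{\pi:r_j\mathrm{KL}(\pi\|\pi^0)\le a\}$ contains an $\varepsilon_j/2$-net of itself with at most $4e^{2a}$ points.

*Step 2: the tree.* Let $\Psi(\pi)\in[0,\log 2p]$ be the relative entropy of $\pi$ with respect to the uniform distribution. If $\pi^0$ minimizes $\Psi$ on a compact convex set $K$, Csiszár's inequality [5] states that
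$$
\mathrm{KL}(\pi\|\pi^0)\le\Psi(\pi)-\Psi(\pi^0)\qquad\text{for }\pi\in K.
$$

Every node will carry a compact convex set. The root carries the whole simplex and has cost $0$. Consider a node with set $K_{j-1}$, and put $\Psi_{j-1}=\min_{K_{j-1}}\Psi$. For each integer $a\ge1$, Step 1 provides an $\varepsilon_j/2$-net, of size at most $4e^{2a}$, of
$$
\{\pi\in K_{j-1}:\ r_j(\Psi(\pi)-\Psi_{j-1})\le a\}.
$$
The children of the node are the pairs $(a,\pi_j)$ with $\pi_j$ in this net. Such a child carries the point $v_j$ represented by $\pi_j$, the cost $c_j=c_{j-1}+5a$, and the set
$$
K_j=\{\pi\in K_{j-1}:\|M_\pi-M_{\pi_j}\|\le\varepsilon_j\}.
$$
Since $\sum_{a\ge1}4e^{2a}e^{-5a}\le1/4$, (1) holds.

*Step 3: the branch.* Let $\pi$ represent $v$. At each level choose a child whose set contains $\pi$, with $a=a_j$ as small as possible. Such a child exists because $\pi$ belongs to the set being covered once $a$ is large.

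The minimizer of $\Psi$ on $K_{j+2}$ lies in $K_{j-1}$ and is within $2\varepsilon_{j+2}=\varepsilon_j/2$ of $\pi$. A net point within $\varepsilon_j/2$ of this minimizer is an admissible choice at level $j$. Hence
$$
a_j\le1+r_j(\Psi_{j+2}-\Psi_{j-1}).
$$
The sequence $\Psi_j$ is nondecreasing and bounded by $\log 2p$. Telescoping gives $\sum_j\varepsilon_j^2a_j\lesssim\Lambda\log(3p)$. Finally, $\sum_j\varepsilon_j^2c_j=\frac{20}3\sum_j\varepsilon_j^2a_j$. ∎

*Proof of Lemma 1.* Fix $u\ge\log(3p)$ and put $L=u\log(3m)$. We show that, with probability at least $1-Ce^{-u}$, the supremum is at most $\rho R^2+C\omega(\rho)L$. Integrating over $u$ then proves the lemma.

*Step 1: reducing the dimension.* By Gaussian concentration, outside an event of probability $2e^{-u}$,
$$
\max_i\big(\|M_ig\|^2+\|M_ig'\|^2\big)\lesssim m+u.
$$
This suffices if $u>m$, so assume $u\le m$.

By the Johnson–Lindenstrauss lemma for subspaces, there is a deterministic linear map $\Pi$ into $\mathbb R^N$, with $N\lesssim m^2(m+\log p)\lesssim m^3$, such that
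$$
|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\|x\|\|y\|/m
$$
whenever $x$ and $y$ lie in one of the spaces $\operatorname{ran}M_i+\operatorname{ran}M_{i'}$. Replacing $M_i$ by $\Pi M_i$ changes the chaos by $O(1)$, uniformly on $B_1^p$. Moreover $\|\Pi M_i\|^2\le2$, and $\|\Pi M_v\|_F^2\le R^2+1$ on $\mathcal V$.

After adjusting constants, we may thus assume that the target space is $\mathbb R^N$. Choose $J\ge1$ with $\varepsilon_J^2N\le1$ and $J\lesssim\log(3m)$.

*Step 2: orthogonal layers.* Consider a branch of the tree in Lemma 6. For $j<J$, let $E_j$ be spanned by the left singular vectors of $M_{v_j}$ with singular value above $2\varepsilon_j$. Let $E_J=\mathbb R^N$. Let $Q_j$ be the orthogonal projection onto
$$
(E_0+\dots+E_j)\ominus(E_0+\dots+E_{j-1}),
$$
and let $d_j$ be its rank. Then $\sum_{j\le J}Q_j=I$, and $Q_j$ is determined by the node at level $j$.

Suppose the branch satisfies (2) for some $v\in\mathcal V$. For $j<J$, Weyl's inequality bounds $d_j$ by the number of singular values of $M_v$ above $\varepsilon_j$. For $j\ge1$, the range of $Q_j$ is orthogonal to $E_{j-1}$, so $\|Q_jM_{v_{j-1}}\|\le2\varepsilon_{j-1}$. Consequently
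$$
\sum_{j\le J}\varepsilon_j^2d_j\le\tfrac43R^2+1,\qquad \|Q_jM_v\|\le6\varepsilon_j,\qquad \|Q_jM_{v_l}\|\le7\varepsilon_j\quad(l\ge j). \tag{3}
$$
With $x_l=c_l+u$, (2) also gives
$$
\sum_l\varepsilon_l^2x_l\lesssim L. \tag{4}
$$

*Step 3: one event for all nodes.* For a node at level $l$ and $j\le\min(l,J)$, define
$$
B_{j,j}=M_{v_j}^\top Q_jM_{v_j},\qquad B_{j,l}=M_{v_l}^\top Q_jM_{v_l}-M_{v_{l-1}}^\top Q_jM_{v_{l-1}}\quad(l>j).
$$
With probability at least $1-Ce^{-x_l}$ we have
$$
|g^\top B_{j,l}g'|\lesssim\|B_{j,l}\|_F\sqrt{x_l}+\|B_{j,l}\|x_l, \tag{5}
$$
and, for both $z=g$ and $z=g'$,
$$
\sup\big\{\|Q_jM_wz\|:\ \|w\|_1\le2,\ \|Q_jM_w\|\le7\varepsilon_l\big\}\lesssim\sqrt{\log(3p)}+\varepsilon_l\sqrt{d_j+x_l}. \tag{6}
$$
Inequality (5) is Bernstein's inequality after a singular value decomposition. For (6), fix a unit vector $y$ in the range of $Q_j$. The supremum of $\langle y,M_wz\rangle$ over the indicated $w$ is $7\varepsilon_l$-Lipschitz in $z$. Its mean is at most
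$$
2\,\mathbb E\max_i|\langle M_i^\top y,z\rangle|\lesssim\sqrt{\log(3p)}.
$$
Gaussian concentration and a $1/2$-net of at most $5^{d_j}$ vectors $y$ give (6).

By (1), the failure probabilities sum to at most $Ce^{-u}\sum_l(l+1)4^{-(l+1)}\lesssim e^{-u}$. Assume from now on that (5) and (6) hold at all nodes.

*Step 4: summation.* Fix an integer $\ell\ge0$, a vector $v\in\mathcal V$ and its branch. Start from
$$
\langle M_vg,M_vg'\rangle=\sum_{j\le J}\langle Q_jM_vg,\,Q_jM_vg'\rangle .
$$
Apply (6) with $l=j$ and with $l=j+\ell$. Using (3), (4) and $(J+1)\log(3p)\lesssim L$, we get for $z\in\{g,g'\}$
$$
\sum_j\big(\|Q_jM_vz\|^2+\|Q_jM_{v_{j+\ell}}z\|^2\big)\lesssim R^2+L,\qquad \sum_j\|Q_jM_{v-v_{j+\ell}}z\|^2\lesssim4^{-\ell}R^2+L .
$$
By Cauchy–Schwarz, replacing $v$ by $v_{j+\ell}$ in the $j$th term, for every $j$, costs at most $C(R+\sqrt L)(2^{-\ell}R+\sqrt L)$.

After this replacement the sum equals $\sum_{a=0}^\ell\sum_jg^\top B_{j,j+a}g'$. The matrix $B_{j,l}$ has rank at most $2d_j$, and its norm is $O(\varepsilon_j\varepsilon_l)$ by (2) and (3). So (5), (3) and (4) give, for each $a$,
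$$
\sum_j|g^\top B_{j,j+a}g'|\lesssim\sum_j\varepsilon_j\varepsilon_{j+a}\Big(\sqrt{d_jx_{j+a}}+x_{j+a}\Big)\lesssim(R+1)\sqrt L+2^aL .
$$
Altogether,
$$
|\langle M_vg,M_vg'\rangle|\lesssim2^{-\ell}R^2+(\ell+1)R\sqrt L+2^\ell L\lesssim2^{-\ell}R^2+2^\ell(\ell+1)^2L .
$$
Take the least $\ell$ for which the coefficient of $R^2$, including the absolute constant, is at most $\rho$. ∎

## Appendix B: Proofs for Independent Inputs

We first pass from Gaussian chaos to sums of independent vectors, using standard decoupling and symmetrization [6].

**Lemma 7.** Let $(\zeta_x)_{x\in I}$ be finitely many independent variables. Let $h_{x,i}=h_{x,i}(\zeta_x)$ be centered random elements of a separable real Hilbert space, and put $h_{x,v}=\sum_iv_ih_{x,i}$. Suppose each map $M_i:e_x\mapsto h_{x,i}$ always has norm at most $1$ and rank at most $m$.

Write $H_v=\sum_xh_{x,v}$. Let $\mathcal V\subset B_1^p$ and $R^2=\sup_{\mathcal V}\mathbb E\|H_v\|^2$. For $\rho\in(0,1]$ and $q\ge\log(3p)$,
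$$
\Big\|\sup_{\mathcal V}\big|\|H_v\|^2-\mathbb E\|H_v\|^2\big|\Big\|_{L^q}\le\rho R^2+C\omega(\rho)\,q\log(3m).
$$

*Proof.* We have $\mathbb E\|H_v\|^2=\mathbb E\|M_v\|_F^2$. Hence the supremum is at most $D_1+D_2$, where
$$
D_1=\sup_{\mathcal V}\big|\|M_v\|_F^2-\mathbb E\|M_v\|_F^2\big|,\qquad D_2=\sup_{\mathcal V}\Big|\sum_{x\ne y}\langle h_{x,v},h_{y,v}\rangle\Big| .
$$
Let $D_0=\sup_{\mathcal V}|\langle M_vg,M_vg'\rangle|$, with $g,g'$ independent of $\zeta$. We claim that
$$
\|D_1\|_{L^q}+\|D_2\|_{L^q}\le C_0\|D_0\|_{L^q} \tag{7}
$$
for an absolute constant $C_0\ge1$.

For $D_1$, symmetrize with the independent signs $\epsilon_x=\operatorname{sign}(g_xg_x')$. Then apply Jensen's inequality to the identity
$$
\mathbb E\big[\langle M_vg,M_vg'\rangle\mid\zeta,\epsilon\big]=\frac2\pi\sum_x\epsilon_x\|h_{x,v}\|^2 .
$$

For $D_2$, the off-diagonal sum is four times the average of
$$
\Big\langle\sum_{x\in I'}h_{x,v},\ \sum_{y\notin I'}h_{y,v}\Big\rangle
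$$
over all subsets $I'\subset I$. For fixed $I'$ the two sums are independent and centered. Symmetrize each conditionally on the other, and replace the signs by Gaussians. This costs an absolute factor. The resulting bilinear form is the conditional expectation of $\langle M_vg,M_vg'\rangle$ given $\zeta$, $(g_x)_{x\in I'}$ and $(g'_y)_{y\notin I'}$. Jensen's inequality completes the proof of (7).

Now apply Lemma 1 conditionally on $\zeta$, with parameter $\rho/(2C_0)$ and squared radius $R^2+D_1$. This gives
$$
\|D_1\|_{L^q}+\|D_2\|_{L^q}\le\frac\rho2\big(R^2+\|D_1\|_{L^q}\big)+C\omega(\rho)q\log(3m).
$$
Since $D_1$ is bounded, we may rearrange. ∎

The central step is the following proposition. Write $F_v(t)=v^\top X_t$.

**Proposition 8.** Suppose the $Z_t$ are iid and Assumption 2 holds. Let $\delta\in(0,1]$ and $q\ge\log(3p)$. With probability at least $1-e^{-q}$, for all $v\in\mathbb R^p$,
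$$
\Big|\sum_{t=1}^n\big(F_v(t)^2-\sigma^2(v)\big)\Big|\le\delta n\sigma^2(v)+C_k\omega(\delta)\,q\log(3n)\|v\|_1^2 .
$$

*Proof.* Put $L=q\log(3n)$. Fix $R>0$ and $\rho\in(0,1]$, and let
$$
\mathcal V=\{v\in B_1^p:\ n\sigma^2(v)\le R^2\}.
$$
For a random function $\Phi$ of $v$, write $[\![\Phi]\!]=\|\sup_{\mathcal V}|\Phi|\|_{L^q}$. We will prove
$$
\Big[\!\!\Big[\sum_t\big(F_v(t)^2-\sigma^2(v)\big)\Big]\!\!\Big]\lesssim_k\rho R^2+\omega(\rho)L. \tag{8}
$$

*Step 1: coloring the time axis.* Let $\mathbb E_x$ integrate out $Z_x$. The Hoeffding components of $f_i$ are
$$
f_{i,U}=\prod_{x\in U}(I-\mathbb E_x)\prod_{x\in A_i\setminus U}\mathbb E_x\,f_i\qquad(U\subset A_i),
$$
and $f_{i,U}=0$ for other $U$. They satisfy $|f_{i,U}|\le2^{|U|}$, so $\sum_U|f_{i,U}|\le3^k$.

Shifting by $t$ and taking linear combinations gives $F_v(t)=\sum_UF_{v,U}(t)$. The term $F_{v,U}(t)$ depends only on the inputs in $t+U$ and has mean zero in each of them. Different terms are orthogonal in $L^2$.

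Let $\chi_1,\chi_2:\mathbb Z\to[k]$ be independent uniformly random colorings, independent of $Z$. For $|V|\le k$ and $a\in\{1,2\}$ put
$$
w_a(V)=\frac{\mathbf 1\{\chi_a\text{ is injective on }V\}}{\mathbb P(\chi_a\text{ is injective on }V)}\le e^k,\qquad F^a_v(t)=\sum_Uw_a(t+U)F_{v,U}(t).
$$
Then $F_v(t)^2=\mathbb E_{\chi_1,\chi_2}[F^1_v(t)F^2_v(t)]$. By Minkowski's inequality we may fix both colorings. Let $\chi=(\chi_1,\chi_2)$, a coloring with $k^2$ colors.

For a set $S$ of colors, an *$S$-array* is a family
$$
G_v(t)=\sum_Uw(t+U)F_{v,U}(t),
$$
where $w$ is deterministic, takes values in $[0,1]$, and vanishes on $V$ unless $\chi$ maps $V$ bijectively onto $S$. Each $e^{-k}F^a$ is a sum of at most $2^{k^2}$ arrays. An $S$-array has three properties.

- It depends only on inputs whose color is in $S$.
- By orthogonality, $\mathbb EG_v(t)^2\le\sigma^2(v)$.
- For $c\in S$ it splits as $G_v(t)=\sum_{x:\chi(x)=c}G_{v,x}(t)$, where $G_{v,x}(t)$ collects the terms with $x\in t+U$. This summand has mean zero in $Z_x$ and involves no other input of color $c$. Moreover $|G_{e_i,x}(t)|\le3^k\,\mathbf 1\{x-t\in A_i\}$.

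For a set $D$ of colors, let $Z_D$ denote the inputs with those colors, and let $\mathbb E_D$ integrate them out. Define the random function of $v$
$$
\langle G,G'\rangle_D=\sum_{t=1}^n\mathbb E_D[G_v(t)G'_v(t)],\qquad \|G\|_D^2=\langle G,G\rangle_D .
$$
To prove (8), it suffices to show for an $S$-array $G$ and an $S'$-array $G'$ that
$$
[\![\langle G,G'\rangle_\emptyset-\mathbb E\langle G,G'\rangle_\emptyset]\!]\lesssim_k\rho R^2+\omega(\rho)L. \tag{9}
$$

*Step 2: integrating out colors.* Let $c\in S\setminus D$ and $c'\in S'\setminus D$. Suppose either that $c=c'$, or that $c\notin S'$ and $c'\notin S$. Put $D'=D\cup\{c,c'\}$, and condition on the inputs with colors outside $D'$.

Regard $G_v\pm G'_v$ as an element of the Hilbert space $\bigoplus_{t\le n}L^2(Z_D)$. By the first and third properties, it is a sum $\sum_xh_{x,v}(Z_x)$ of independent centered elements, indexed by the positions of color $c$ or $c'$.

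For each $i$, at most $kn$ of the $h_{x,i}$ are nonzero. For real numbers $(y_x)$, extended by zero to the other positions,
$$
\Big\|\sum_xy_xh_{x,i}\Big\|^2\le(2\cdot3^k)^2\sum_t\Big(\sum_{a\in A_i}|y_{t+a}|\Big)^2\le(2k3^k)^2\|y\|^2 .
$$
So Lemma 7 applies after rescaling, with $m=kn$. The conditional mean of $\|G\pm G'\|_D^2$ is $\|G\pm G'\|_{D'}^2$. Polarizing and then taking the $L^q$ norm over the conditioned inputs gives
$$
[\![\langle G,G'\rangle_D-\langle G,G'\rangle_{D'}]\!]\lesssim_k\rho\,\big[\!\big[\|G\|_{D'}^2+\|G'\|_{D'}^2\big]\!\big]+\omega(\rho)L. \tag{10}
$$

If $S\subset D$, the second property gives $\|G\|_D^2\le R^2$ on $\mathcal V$. Induction on $|S\setminus D|$, using (10) with $G'=G$, $c'=c$ and $\rho=1$, shows that
$$
[\![\|G\|_D^2]\!]\lesssim_kR^2+L
$$
for every array and every $D$. Thus (10) becomes
$$
[\![\langle G,G'\rangle_D-\langle G,G'\rangle_{D'}]\!]\lesssim_k\rho R^2+\omega(\rho)L. \tag{11}
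$$

*Step 3: incomparable or equal color sets.* Suppose there are $c\in S\setminus S'$ and $c'\in S'\setminus S$. Then $\langle G,G'\rangle_{\{c,c'\}}=0$, because $\mathbb E_{\{c\}}G_v(t)=0$ and $G'$ does not involve color $c$. One application of (11) proves (9).

Otherwise we may assume $S\subset S'$. Apply (11) successively, with $c=c'$ running through $S$. This replaces $\langle G,G'\rangle_\emptyset$ by $\langle G,G'\rangle_S$ within the error allowed in (9). If $S=S'$, the latter is the expectation, and (9) follows.

*Step 4: nested color sets.* It remains to bound $[\![\langle G,G'\rangle_S]\!]$ when $S\subsetneq S'$. The expectation is zero in this case. Here we use the fact that all rows are shifts of the same features.

Let $\mathcal K\subset L^2$ be the span of $X_{0,1},\dots,X_{0,p}$. By the first two properties, the map
$$
P_t:\mathcal K\to L^2(Z_S),\qquad F_v(0)\mapsto G_v(t)
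$$
is a well-defined deterministic linear contraction. View $G'_{e_i}(t)$ as a random element of $L^2(Z_S)$. Then
$$
\langle G,G'\rangle_S=\sum_iv_i\langle F_v(0),\Xi_i\rangle_{\mathcal K},\qquad \Xi_i=\sum_{t=1}^nP_t^*G'_{e_i}(t).
$$
On $\mathcal V$ its absolute value is therefore at most $Rn^{-1/2}\max_i\|\Xi_i\|$.

Choose $c\in S'\setminus S$, and condition on the colors outside $S\cup\{c\}$. By the third property, $\Xi_i$ is a sum of at most $kn$ independent centered vectors $\sum_tP_t^*G'_{e_i,x}(t)$, each of norm at most $k3^k$. Hoeffding's inequality in Hilbert space bounds the $L^q$ norm of $\|\Xi_i\|$ by $C_k\sqrt{nq}$. The maximum over $i$ costs a factor $p^{1/q}\le e$. Hence
$$
[\![\langle G,G'\rangle_S]\!]\lesssim_kR\sqrt q\le\rho R^2+L/\rho .
$$
This proves (9), and so (8).

*Step 5: homogeneity.* Let $C_k'\ge1$ be the constant in (8). Choose $\rho=\delta/(2eC_k')$ and $R^2=\omega(\rho)L/\rho$. By Markov's inequality, with probability at least $1-e^{-q}$ the quadratic form in (8) is at most $\delta R^2$ in absolute value on $\mathcal V$. By scaling, at an arbitrary $v$ it is at most
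$$
\delta\max\{n\sigma^2(v),\ R^2\|v\|_1^2\}.
$$
Since $\delta R^2\lesssim_k\omega(\delta)L$, the proposition follows. ∎

## Appendix C: Proofs under $\beta$-Mixing

*Proof of Theorem 2.* We may assume $\beta(b)\le1/n$, since otherwise the statement is vacuous. Empty classes of rows are ignored below.

*Markov inputs.* Given the skeleton $(Z_{jb})_{j\in\mathbb Z}$, the blocks $(Z_{jb},\dots,Z_{jb+b-1})$ are independent. The conditional law of block $j$ depends only on $Z_{jb}$ and $Z_{(j+1)b}$. We can therefore represent it as
$$
H(Z_{jb},Z_{(j+1)b},U_j),
$$
where $H$ is one measurable map and the $U_j$ are iid uniform variables independent of the skeleton.

Replace the skeleton by an iid sequence $(\tilde Z_j)$ with the same marginal law. The design uses at most $2knp$ skeleton values. By Fact 1, its law changes by at most $2knp\beta(b)$ in total variation.

Fix a residue $a$ modulo $b$, and consider the $n_a$ rows with $t\equiv a$. In the new model they form a lagged design of order $2k$ in the iid inputs $(\tilde Z_j,U_j)$. Each entry of its population Gram matrix involves at most $4k$ skeleton values, so it differs from the corresponding entry of $\Gamma$ by at most $8k\beta(b)\le8k/n$. The two quadratic forms thus differ by at most $8k\|v\|_1^2/n$.

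Proposition 8 now gives, with probability at least $1-e^{-q}$ in the new model and for all $v$,
$$
\Big|\sum_{t\equiv a}\big(F_v(t)^2-\sigma^2(v)\big)\Big|\le\delta n_a\sigma^2(v)+C_k\omega(\delta)q\log(3n)\|v\|_1^2. \tag{12}
$$
Take $q=\log(3pb/\eta)$, sum over the $b$ residues and divide by $n$. The resulting event depends only on the design, so it transfers to the original process at the stated cost.

*General inputs.* Put $K=2k+1$. Divide $\mathbb Z$ into the blocks $[jb,(j+1)b)$, and give block $j$ the label $j\bmod K$. Fix a residue $a$ modulo $Kb$, let $n_a$ count the rows with $t\equiv a$, and put
$$
\mathcal Q_a(v)=\sum_{t\equiv a}\big(F_v(t)^2-\sigma^2(v)\big).
$$
In all these rows, feature $i$ reads blocks with the same set of at most $k$ labels. Partition the features according to this set. There are at most $2^K$ groups.

Take two groups $I$ and $I'$, possibly equal. Together they read at most $2k$ labels, so some label is unused. Delete the blocks with that label. What remains is a sequence of identically distributed runs of $2k$ blocks, at mutual distance greater than $b$. A shift by $Kb$ moves each run to the next.

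On the rows $t\equiv a$, the features in $I\cup I'$ therefore form a lagged design of order $k$ whose inputs are the runs. They use at most $kn_ap$ runs. By Fact 1, making the runs independent costs at most $kn_ap\beta(b)$ in total variation. It changes each population Gram entry by at most $4k\beta(b)$.

As in the Markov case, (12) follows for all vectors supported on $I\cup I'$, except with probability $e^{-q}+kn_ap\beta(b)$. We use it with $\delta'=\delta/(2\cdot4^K)$ in place of $\delta$. By polarization,
$$
\mathcal Q_a(v)=\frac14\sum_{I,I'}\big(\mathcal Q_a(v_I+v_{I'})-\mathcal Q_a(v_I-v_{I'})\big).
$$
Since $\sigma(v_I\pm v_{I'})\le2\bar\sigma(v)$ and $\|v_I\pm v_{I'}\|_1\le2\|v\|_1$, we obtain
$$
|\mathcal Q_a(v)|\le\delta n_a\bar\sigma^2(v)+C_k\omega(\delta)q\log(3n)\|v\|_1^2 .
$$
Take $q=\log(3pKb\,4^K/\eta)$. The failure probabilities over all $a$, $I$ and $I'$ sum to at most $\eta+4^Kknp\beta(b)$. Summing over $a$ and dividing by $n$ proves the theorem. ∎

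## Appendix D: Proof of the Lasso Guarantee

The arguments in this appendix are standard; see [2, 13].

*Proof of Proposition 4.* The variable $X_{t,i}$ is predictable and bounded by $1$. Iterated conditioning gives
$$
\mathbb E\exp\Big(x\sum_tW_tX_{t,i}\Big)\le e^{n\nu^2x^2/2}.
$$
Apply Chernoff's bound and a union bound over the $p$ features and both signs. ∎

*Proof of Corollary 5.* Work on the events of Propositions 3 and 4. The sample size condition ensures that $\tau=\tau(1/(2\kappa))$ satisfies $64s\tau\le\alpha$.

Let $\Delta=\hat\theta-\theta_*$, and let $I$ be the support of $\theta_*$. Optimality of $\hat\theta$ and the deviation bound give
$$
0\le\Delta^\top\hat\Gamma\Delta\le\frac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_I\|_1-\|\Delta_{I^c}\|_1\big)=\frac{3\lambda}2\|\Delta_I\|_1-\frac\lambda2\|\Delta_{I^c}\|_1 .
$$
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. The restricted eigenvalue condition then yields
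$$
\frac\alpha4\|\Delta\|^2\le\Delta^\top\hat\Gamma\Delta\le\frac{3\lambda}2\sqrt s\,\|\Delta\| .
$$
Both bounds follow. ∎

## References

[1] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

[2] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

[4] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[6] V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[7] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.*, 2008.

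[8] J. Haupt, W. Bajwa, G. Raz and R. Nowak. Toeplitz compressed sensing matrices with applications to sparse channel estimation. *IEEE Trans. Inform. Theory*, 2010.

[9] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[10] A. Kazemipour, S. Miran, P. Pal, B. Babadi and M. Wu. Sampling requirements for stable autoregressive estimation. *IEEE Trans. Signal Process.*, 2017.

[11] V. Kekatos and G. Giannakis. Sparse Volterra and polynomial regression models: recoverability and estimation. *IEEE Trans. Signal Process.*, 2011.

[12] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[13] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[14] S. Mendelson, H. Rauhut and R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. *Ann. Appl. Probab.*, 2018.

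[15] H. Rauhut, J. Romberg and J. Tropp. Restricted isometries for partial random circulant matrices. *Appl. Comput. Harmon. Anal.*, 2012.

[16] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[17] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[18] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.

[19] K. C. Wong, Z. Li and A. Tewari. Lasso guarantees for time series estimation under subgaussian tails and $\beta$-mixing. arXiv:1602.04265.

[20] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.
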